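\documentclass[11pt, a4paper]{article}

\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\OPT}{\textnormal{\textsc{Opt}}}
\newcommand{\ALG}{\textnormal{\textsc{Alg}}}
\newcommand{\DNF}{\textnormal{\textsc{dnf}}}
\newcommand{\SC}[1]{\textnormal{\textsc{SC}}_{#1}}
\newcommand{\FOL}[1]{\textnormal{\textsc{Fol}}_{#1}}
\newcommand{\LP}{\operatorname{LP}}
\newcommand{\cash}{\mathit{cash}}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\title{Online Bin Covering with Multiple Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study online bin covering with item sizes from a finite set $S$, when the algorithm receives $m$ frequency predictions and does not know which one to trust.
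We show that, in the worst case over $S$ and the predictions, the best asymptotic consistency is exactly $\frac{m}{2m-1}$, and that the best robustness compatible with it is exactly $\frac{m-1}{2m-1}$.
One deterministic algorithm attains both values, and randomization does not help.
For $m \geqslant 3$, the algorithm works with predictions of any kind: given any $m$ online algorithms, it covers an $\frac{m}{2m-1}$ fraction of what the best of them covers, on every input, up to an additive constant depending on $S$ and $m$.
Further, we consider inputs that are unknown mixtures of the predictions.
If these span a space of dimension $d$, the best ratio is $\frac12 + \Theta(\frac1d)$ in the worst case.
Finally, for one fixed set of sizes and one fixed number of predictions, we show that it is undecidable whether competitive ratio $1$ can be achieved on all mixtures.
\end{abstract}

\section{Introduction}

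In \emph{Bin Covering}, items with sizes in $(0,1]$ are partitioned into \emph{bins}, and the profit is the number of bins that receive total size at least $1$.
In the online problem, each item must be placed for good before the next one is revealed.
The algorithm \emph{Dual-Next-Fit} ($\DNF$), which fills one bin at a time, is $\frac12$-competitive~\cite{AJKL84}, and no online algorithm does better~\cite{CT88,E01}.

Berg and Kamali~\cite{BK24} showed that this barrier disappears when the sizes come from a finite set and their frequencies are predicted correctly: the ratio can then be made arbitrarily close to $1$.
This requires complete trust in a single forecast.
Historical data more often suggests several forecasts, say one for each supplier, and the input may follow any one of them or mix them.

In this paper, we determine how much of the value of frequency predictions survives such uncertainty.
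The usual ways of hedging are of little use here.
Giving each of $m$ forecasts an equal share of the items only guarantees a ratio of $\frac1m$, and switching to another forecast leaves the items placed so far in the wrong bins.

\subsection{Previous Work}

An algorithm with predictions is judged by its \emph{consistency}, the competitive ratio under correct predictions, and its \emph{robustness}, the ratio under arbitrary ones~\cite{LV21,PSK18}.
Frequency predictions were used for Bin Packing by Angelopoulos, Kamali, and Shadkami~\cite{AKS22}.
The work closest to ours is~\cite{BK24}.
Besides the algorithm mentioned above, it shows that consistency $1-\alpha$ limits the robustness to $2\alpha$ in the worst case, and it gains robustness by dividing the items of each size between two algorithms.
We use this way of dividing the input, as well as the placeholders of~\cite{AKS22,BK24}.

In the advice model, Boyar et al.~\cite{BFKL21} beat the ratio $\frac12$ by pairing most of the large items and reserving the others for bins that are completed by small items.
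Brodnik, Nilsson, and Vujovic~\cite{BNV23} reach $\frac23$ in this way, given the exact values of two parameters of the input.
Our algorithms have the same outline, but must choose their reservations without knowing which advice is right.

Multiple predictions have been studied for rent-or-buy, covering, and scheduling problems~\cite{GP19,AGKP22,DILMV22}, and convex sets of predictions for resource allocation~\cite{GJZ23}.
The question of competing with the best of several online algorithms is older~\cite{FKLMSY91,ABM93}.
For some scheduling problems, the optimal competitive ratio can be approximated by a computer~\cite{GMMW12,CYZ13}, and Chen, Ye, and Zhang~\cite{CYZ13} ask how hard it can be to decide whether a given ratio is achievable.

\subsection{Contribution}

Throughout, the set $S$ of sizes is finite, and all ratios are asymptotic. We set
\begin{align*}
c_m = \frac{m}{2m-1} \qquad\text{and}\qquad r_m = \frac{m-1}{2m-1}.
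\end{align*}

\begin{itemize}
\item[] \textbf{Multiple predictions setting:}
The algorithm receives $m$ frequency predictions, and consistency refers to the inputs on which one of them is correct.

\begin{theorem}\label{thm:main}
Let $m \geqslant 1$.
For any finite $S \subseteq (0,1]$ and any $m$ frequency predictions, there is a deterministic algorithm that is $c_m$-consistent and $r_m$-robust.
Conversely, if a deterministic or randomized algorithm is $c$-consistent and $r$-robust for all $S$ and all $m$ predictions, then $c \leqslant c_m$ and $r \leqslant 1 - m(2c-1)$.
In particular, $c = c_m$ implies $r \leqslant r_m$.
\end{theorem}

For $m=1$, we recover the guarantee and the impossibility result of~\cite{BK24}, and as $m$ grows, both values tend to the purely online ratio $\frac12$.
The consistency guarantee degrades linearly with the error of the best prediction.
For $m \geqslant 3$, we prove a stronger statement that does not involve frequencies: any $m$ online algorithms can be combined into one that earns a $c_m$ fraction of the best of them (Theorem~\ref{thm:combine}), and this fraction is optimal in the worst case over $S$.
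For two frequency predictions, we also find the whole trade-off between the ratios on the first and on the second (Corollary~\ref{cor:region}).

The main idea is that a large item can serve all predictions at once.
If each prediction proposes a bin of small items for it, we place it in the fullest of these bins, which then stands in for all of them (Lemma~\ref{lem:share}).

\item[] \textbf{Mixture setting:}
The frequencies of the input are only known to lie in the convex hull of the predictions.
In the worst case, the optimal ratio is $\frac12 + \Theta(\frac1d)$, where $d$ is the dimension of their span (Theorem~\ref{thm:dimension}).
For particular predictions, ratio $1$ may be achievable, as it always is for a single one.
We show that no algorithm can recognize these cases, even when the set of sizes and the number of predictions are suitable fixed constants (Theorem~\ref{thm:undec}).
\end{itemize}

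\section{Preliminaries}

\subsection{Online Discrete Bin Covering}

An instance is a sequence, $\sigma$, of $n$ items with sizes in a known finite set $S \subseteq (0,1]$.
We let $n_x$ be the number of items of size $x$, and $f^\sigma = (n_x/n)_{x \in S}$ be the \emph{frequency vector} of $\sigma$.
The \emph{level} of a bin is the total size of its items.
We write $F_k = \{\frac ik \mid i \in [k]\}$, where $[k] = \{1,\ldots,k\}$, and $\abs{\cdot}$ for the $L^1$-norm.

An item is \emph{large} if its size is at least $\frac12$, and \emph{small} otherwise.
We let $B$ be the number of large items in $\sigma$, and $V$ be the total size of the small ones.
The optimal offline profit satisfies $\OPT(\sigma) \leqslant B+V$.

\subsection{Performance Measures}

The \emph{competitive ratio} of $\ALG$ on a class of instances is the supremum of all $c$ such that $\ALG(\sigma) \geqslant c \cdot \OPT(\sigma) - O(1)$ on the class.
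For randomized algorithms, we use the expected profit against an oblivious adversary.
Hidden constants may depend on $S$, $m$, and the predictions, but never on $\sigma$.

Given predicted frequency vectors $f^1,\ldots,f^m$, the \emph{error} is $\eta = \min_i \abs{f^\sigma - f^i}$.
Consistency is the competitive ratio on the instances with $\eta = 0$, and robustness is the ratio on all instances.

\subsection{Rates and Plans}

A stream of items can be divided online at prescribed \emph{rates}, by giving each item to the recipient that is furthest below its share.
No recipient then gets more than one item ahead of its share, so all of them stay within $O(1)$ of it.
We always divide the items of each size separately.

A \emph{configuration} is a minimal multiset, $C$, that covers a bin, and $C_x$ is its number of items of size $x$.
We let $\LP(f)$ be the maximum of $\sum_C y_C$ subject to $y \geqslant 0$ and $\sum_C y_C C_x \leqslant f_x$ for all $x$.

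\begin{lemma}\label{lem:plan}
Let $z \geqslant 0$ satisfy $\sum_C z_C C_x \leqslant \rho_x f_x$ for all $x$.
An online algorithm that receives the items of size $x$ at rate $\rho_x$ can cover
\begin{align}\label{eq:plan}
\sum_{C \colon z_C>0} z_C \cdot \min_{x \in C} \frac{n_x}{f_x} - O(1)
\end{align}
bins, using only bins that hold one item or part of a configuration with $z_C>0$.
The sum is non-decreasing in $n_x$, with slope at most $\rho_x$.
\end{lemma}
\begin{proof}
Pass items of size $x$ to $C$ at rate $z_C C_x/f_x$, relative to the whole input.
Place them, $C_x$ at a time, in the first, second, and subsequent bins reserved for $C$.
Place any other item alone.
The slope is at most $\sum_{C \ni x} z_C/f_x \leqslant \rho_x$.
\end{proof}

\begin{observation}\label{obs:error}
Let $F$ be a function of $(n_x)_{x\in S}$ that is non-decreasing, with slope at most $1$, in each variable.
If $c \leqslant 1$ and $F(nf) \geqslant c\, n \LP(f)$, then $F(nf^\sigma) \geqslant c \cdot \OPT(\sigma) - n\abs{f^\sigma - f}$.
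\end{observation}
Indeed, $F(nf^\sigma) \geqslant F(nf) - \sum_x (nf_x-n_x)^+$ and $\OPT(\sigma) \leqslant n\LP(f) + \sum_x (n_x-nf_x)^+$.
In particular, let $\FOL{f}$ be the algorithm of Lemma~\ref{lem:plan} with $\rho_x=1$ and an optimal $z$.
It is a version of the Group Covering algorithm of~\cite{BK24}, and
\begin{align}\label{eq:fol}
\FOL{f}(\sigma) \geqslant \OPT(\sigma) - n\abs{f^\sigma-f} - O(1).
\end{align}

\section{Multiple Predictions Setting}

In this section, we prove Theorem~\ref{thm:main}.
The impossibility part follows from Theorem~\ref{thm:impossible}.
The algorithms are given by Equation~\eqref{eq:fol} for $m=1$, Corollary~\ref{cor:freq} for $m \geqslant 3$, and Theorem~\ref{thm:two} for $m=2$.

\subsection{A Consistency-Robustness Trade-Off}

We use the sequences of Csirik and Totik~\cite{CT88}, at widely separated scales.

\begin{theorem}\label{thm:impossible}
Let $q \geqslant 2$ be an integer and $k=q^m$.
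If a deterministic or randomized algorithm for $S=F_k$ is $c$-consistent and $r$-robust for all $m$ predictions, then
\begin{align*}
c \leqslant c_m + \frac3q \qquad\text{and}\qquad r + m(2c-1) \leqslant 1 + \frac{3m}{q}.
\end{align*}
\end{theorem}
\begin{proof}
Let $\sigma_0$ consist of $kN$ items of size $\frac1k$.
For $j \in [m]$, let $\sigma_j$ be $\sigma_0$ followed by $q^jN$ items of size $1-q^{-j}$.
Then $\OPT(\sigma_j)=q^jN$ for all $j \geqslant 0$, and $f^{\sigma_j}$ does not depend on $N$.

Fix the predictions and the random choices.
After $\sigma_0$, let $v_0$ be the fraction of the items that lie in covered bins, and let $v_j$ be the fraction in bins with level in $[q^{-j},q^{-j+1})$.
Then $\sum_j v_j \leqslant 1$ and $\ALG(\sigma_0) \leqslant v_0 N$.
For $j \geqslant 1$, at most $(v_j+\frac1q)q^jN$ bins have level at least $q^{-j}$, and only these can be covered with one new item.
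At most $N$ bins need no new item, and all others need two.
Hence,
\begin{align*}
\frac{\ALG(\sigma_j)}{\OPT(\sigma_j)} \leqslant \frac1q + \frac{1+v_j+1/q}{2}.
\end{align*}
Let $\kappa_j$ be the competitive ratio on the sequences $\sigma_j$.
Taking expectations and letting $N \to \infty$, we get, for every $J \subseteq [m]$,
\begin{align}\label{eq:budget_impossible}
\kappa_0 + \sum_{j \in J} (2\kappa_j-1) \leqslant 1+\frac{3m}{q}.
\end{align}
The predictions $f^{\sigma_0},\ldots,f^{\sigma_{m-1}}$ and $J=[m-1]$ give the first bound.
The predictions $f^{\sigma_1},\ldots,f^{\sigma_m}$ and $J=[m]$ give the second.
\end{proof}

\subsection{Sharing the Large Items}

Our algorithms simulate several online algorithms, called \emph{advisors}.
An item is either \emph{private} to one advisor, or \emph{shared}, in which case every advisor places it.

\begin{lemma}\label{lem:share}
Assume that no advisor puts two shared items in one bin.
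Then the items can be placed online, each in one real bin, such that the following hold at all times.
\begin{enumerate}[label={(\roman*)}]
\item Each advisor's bin without a shared item has a real bin of its own, with the same contents.
\item Distinct shared items lie in distinct real bins. The real bin of a shared item has at least the level of its bin in each advisor's solution.
\end{enumerate}
\end{lemma}
\begin{proof}
A private item goes to the real bin that corresponds to the advisor's choice.
For a shared item, every advisor chooses a bin without a shared item, possibly an empty one.
We put the item in the fullest of the corresponding real bins.
From then on, this real bin corresponds to all the chosen bins, and the other real bins among them are not used again.
Both steps preserve the two properties.
\end{proof}

\subsection{An Optimal Combination of $m \geqslant 3$ Algorithms}

Let $E_1,\ldots,E_m$ be online algorithms, called \emph{experts}, each of which builds its own solution to all of $\sigma$.
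They may use any predictions, as we only observe their decisions.
Set $\lambda = \frac{1}{2m-1}$, so that
\begin{align*}
c_m = m\lambda \qquad\text{and}\qquad r_m = (m-1)\lambda = \frac{1-\lambda}{2} = 1-c_m.
\end{align*}

\paragraph{The Strategy of Shared Covering}

The algorithm \emph{Shared Covering}, $\SC{m}$, shares the large items at rate $\lambda$ and pairs the rest.
Advisor $i$ copies a fraction of the bins of $E_i$.
This fraction decreases as a bin collects small items, and copies that are no longer needed are \emph{released}, so that their contents can be reused.

The \emph{history} of a bin is the sequence of sizes placed in it.
For a history $w$ whose small items have total size $h(w)$, we set
\begin{align*}
p(w) = \begin{cases}
\max\{0,\ \lambda - r_m \cdot h(w)\}, & \text{if $w$ has at most one large item,}\\
0, & \text{otherwise.}
\end{cases}
\end{align*}
Observe that $p(w)>0$ implies $h(w)<\frac{1}{m-1}\leqslant \frac12$, so only finitely many histories have $p(w)>0$.
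We let $N_i(w)$ be the current number of bins of $E_i$ whose history begins with $w$.

The copies are built from \emph{placeholders}, which reserve room for an item of a given size and are filled later.
Placeholders count towards histories and levels when the algorithm makes its decisions, except inside Lemma~\ref{lem:share}.
Small items that no advisor needs go to a \emph{pool} for their size.
A pool fills one bin at a time, until its level is at least $1$.
For its next bin, it takes a released bin that it has \emph{claimed}, if it has one, and an empty bin otherwise.
The details are given in Algorithm~\ref{alg:sc}.

\begin{algorithm}
\caption{$\SC{m}$}\label{alg:sc}
\begin{algorithmic}[1]
\WHILE{receiving an item, $a$, of size $x$}
  \FORALL{$i \in [m]$}
    \STATE Let $w$ be the history, before $a$, of the bin that $E_i$ chooses; increment $N_i(wx)$
    \IF{$\lfloor p(wx) N_i(wx) \rfloor$ has grown}
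      \STATE Add a placeholder of size $x$ to an unreleased copy of advisor $i$ with history $w$ (a new bin if $w$ is empty)
    \ENDIF
    \IF{$w$ is non-empty, $wx$ has no large item, and $\lfloor (p(w)-p(wx)) N_i(wx) \rfloor$ has grown}
      \STATE Release a copy of advisor $i$ with history $w$
    \ENDIF
  \ENDFOR
  \IF{$a$ is large}
    \STATE At rate $\lambda$, share $a$: each advisor fills its oldest placeholder of size $x$, or else places $a$ alone
    \STATE Otherwise, pair $a$ with another large item that is not shared
  \ELSE
    \IF{$\lfloor 2\lambda x \cdot n_x \rfloor$ has grown, for the current count $n_x$}
      \STATE The pool for $x$ claims a fullest released and unclaimed bin, if one exists
    \ENDIF
    \STATE Fill the oldest placeholder of size $x$ with $a$, or else give $a$ to the pool for $x$
  \ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The required copies always exist.
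For non-empty $w$, advisor $i$ has created $\lfloor p(w)N_i(w) \rfloor$ copies with history $w$.
The number of them that it has had to extend or release is an integer not exceeding $p(w)\sum_x N_i(wx) \leqslant p(w)N_i(w)$.
The advisors' bins are realized by Lemma~\ref{lem:share}.
A released bin never receives a shared item, so it has a real bin of its own that a pool may use.

\paragraph{Analysis of $\SC{m}$}

For an item $a$, let $p_i(a)$ be the value of $p$ on the history of its bin in $E_i$, just after $a$ is placed.
For small $a$, set $W(a) = 1-\sum_i p_i(a)$.
We identify an item with its size in formulas.

\begin{lemma}\label{lem:rate}
For every small item $a$ and every $i \in [m]$,
\begin{align*}
W(a) \geqslant (1+a)(c_m-p_i(a)) + \lambda a \geqslant (1+a)\, r_m.
\end{align*}
\end{lemma}
\begin{proof}
Since $m \geqslant 3$ and $a<\frac12$, we have $p_j(a) \leqslant \max\{0,\lambda-r_m a\} \leqslant \lambda(1-2a)$ for all $j$.
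Hence,
\begin{align*}
W(a) \geqslant 1-p_i(a)-(m-1)\lambda(1-2a) = c_m-p_i(a)+2(m-1)\lambda a.
\end{align*}
Now use $2(m-1)\lambda \geqslant c_m+\lambda$ and $0 \leqslant p_i(a) \leqslant \lambda$.
\end{proof}

In any time interval, advisor $i$ creates $\sum_a p_i(a) \pm O(1)$ placeholders of size $x$, where $a$ ranges over the items of size $x$ in the interval.
For large $x$, this exceeds the number of shared items by at most $O(1)$.
For small $x$, the total over all advisors exceeds the number of items by at most $O(1)$.
Considering the interval since a queue of placeholders was last empty, we see that only $O(1)$ placeholders are unfilled at any time.
Consequently, the pool for $x$ receives $\sum_a W(a) \pm O(1)$ items in any interval.

Let $R$ be the total level of all claimed bins, measured when they are claimed.

\begin{lemma}\label{lem:pools}
For every $i \in [m]$, the pools cover at least $R+\sum_{a \text{ small}} a\,(c_m-p_i(a)) - O(1)$ bins.
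\end{lemma}
\begin{proof}
The pool for $x$ uses at most $\lceil 1/x \rceil \leqslant (1+x)/x$ items per bin.
By Lemma~\ref{lem:rate}, in an interval with $t$ items of size $x$, it starts at least $r_m x t-O(1)$ bins, and it claims at most $2\lambda x t+1$.
As $r_m \geqslant 2\lambda$, all but $O(1)$ of its claimed bins are eventually covered.

Let $R_x$ be the contribution of this pool to $R$, and let $P_x$ be its profit.
Released bins have level below $\frac12$, so $R_x \leqslant \lambda x\, n_x$.
Each of the pool's bins has level below $1+x$.
Summing over the items $a$ of size $x$, we get
\begin{align*}
(1+x)P_x + O(1) \geqslant R_x+\sum_a x\, W(a) \geqslant R_x + \lambda x^2 n_x + (1+x)\sum_a x\,(c_m-p_i(a)).
\end{align*}
Since $R_x+\lambda x^2 n_x \geqslant (1+x)R_x$, we can divide by $1+x$ and sum over $x$.
\end{proof}

The next lemma shows that the claims recover what was spent on copying bins that an expert ends up covering with small items only.

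\begin{lemma}\label{lem:reuse}
Let $\mathcal{B}$ be the set of covered bins of $E_i$ that have no large item.
Then $R \geqslant \sum_{\beta \in \mathcal{B}} \sum_{a \in \beta} a\, p_i(a) - O(1)$.
\end{lemma}
\begin{proof}
Consider $\beta \in \mathcal{B}$, with items $a_1,\ldots,a_t$.
Let $w_j=(a_1,\ldots,a_j)$ and $d_j=p(w_{j-1})-p(w_j)$.
For $\theta \in (0,\frac12)$, let $D_\theta(\beta)$ be the sum of the $d_j$ with $h(w_{j-1}) \geqslant \theta$.
Then $D_\theta(\beta) \leqslant \lambda$ and, since $p(w_t)=0$,
\begin{align*}
\int_0^{1/2} D_\theta(\beta)\, d\theta = \sum_j d_j\, h(w_{j-1}) = \sum_j a_j\, p(w_j).
\end{align*}
Call a released bin \emph{high} if its level is at least $\theta$.
It suffices to show that at least $\sum_\beta D_\theta(\beta)-O(1)$ high bins are claimed, and to integrate over $\theta$.

Let $T$ be the last step in which a pool tries to claim a bin and finds no high one, or $0$ if there is no such step.
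Call $\beta$ \emph{early} if all its items with $d_j>0$ arrive before step $T$, and \emph{late} otherwise.
Before step $T$, advisor $i$ releases at least $\sum_{\beta \text{ early}} D_\theta(\beta)-O(1)$ high bins, and all of them have been claimed by step $T$.

A late bin has an item $a_j$ with $h(w_{j-1})<\frac12$ that arrives in step $T$ or later.
Hence, it receives small items of total size above $\frac12$ from step $T$ on.
The pools make $2\lambda$ attempts per unit of size, so they make at least $\sum_{\beta \text{ late}} \lambda-O(1)$ attempts after step $T$.
Each of these claims a high bin.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:combine}
For any finite $S \subseteq (0,1]$ and any $m \geqslant 3$, there is a constant, $b$, such that for all online algorithms $E_1,\ldots,E_m$ and all instances $\sigma$,
\begin{align*}
\SC{m}(\sigma) \geqslant \max\Big\{ c_m \cdot \max_{i \in [m]} E_i(\sigma),\ r_m \cdot \OPT(\sigma) \Big\} - b.
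\end{align*}
\end{theorem}
\begin{proof}
All hidden constants above depend only on $S$ and $m$.
The paired items cover $r_mB-O(1)$ bins, and the pools cover at least $r_mV-O(1)$ by Lemma~\ref{lem:pools}.
This gives the second bound.

Fix $i$.
If $t$ bins of $E_i$ end with a history $w$ that has exactly one large item, then at least $p(w)t-1$ copies end with this history.
If $w$ covers a bin, then, by Lemma~\ref{lem:share}, all but $O(1)$ of these copies give distinct covered real bins, which are neither pairs nor bins of a pool.
Using Lemmas~\ref{lem:pools} and~\ref{lem:reuse}, we distribute the profit of $\SC{m}$, up to $O(1)$, among the covered bins, $\beta$, of $E_i$.
\begin{itemize}
\item If $\beta$ has at least two large items, it gets at least $2r_m \geqslant c_m$ from the pairs.
\item If $\beta$ has one large item and history $w$, it gets $r_m$ from the pairs, $p(w)$ from the copies, and at least $r_m h(w)$ from the pools. The sum is at least $r_m+\lambda=c_m$.
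\item If $\beta$ has no large item, it gets $\sum_{a \in \beta} \big(a(c_m-p_i(a))+a\,p_i(a)\big) \geqslant c_m$ from the pools. \qedhere
\end{itemize}
\end{proof}

Taking $E_i=\FOL{f^i}$ and using Equation~\eqref{eq:fol}, we obtain the following.

\begin{corollary}\label{cor:freq}
For any finite $S$ and any $m \geqslant 3$ frequency predictions, there is a deterministic algorithm with profit at least $\max\{c_m(\OPT(\sigma)-\eta n),\ r_m \OPT(\sigma)\}-O(1)$.
\end{corollary}

By the same choice of experts and Theorem~\ref{thm:impossible}, neither constant in Theorem~\ref{thm:combine} can be increased for all $S$ while the other is kept.

\subsection{An Optimal Algorithm for Two Frequency Predictions}

Lemma~\ref{lem:rate} fails for $m=2$.
With frequency predictions, however, we know in advance which small items are meant for bins with a large item, so nothing has to be released.

\begin{theorem}\label{thm:two}
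For any finite $S$ and any two frequency predictions, there is a deterministic algorithm with profit at least $\max\{\frac23\OPT(\sigma)-\eta n,\ \frac13\OPT(\sigma)\}-O(1)$.
\end{theorem}
\begin{proof}
\textbf{Construction:}
Let $\mathcal{C}_j$ be the set of configurations with $j$ large items, for $j=0,1,2$, and let $y^i$ be an optimal solution to $\LP(f^i)$.
For each small size $x$, set
\begin{gather*}
\varphi^i_x = \frac{1}{f^i_x}\sum_{C \in \mathcal{C}_1} y^i_C C_x, \qquad
\psi_x = \min\Big\{\frac12,\varphi^1_x,\varphi^2_x\Big\}, \qquad
\rho^i_x = \frac{(1-2x)\varphi^i_x+2x\psi_x}{3},
\end{gather*}
with $\varphi^i_x=0$ if $f^i_x=0$.
Then $0 \leqslant \rho^i_x \leqslant \varphi^i_x/3$.
Since $\varphi^1_x+\varphi^2_x \leqslant 1+2\psi_x$,
\begin{align}\label{eq:two}
1-\rho^1_x-\rho^2_x \geqslant \tfrac23(1-\psi_x+x) \geqslant \tfrac23(1-\psi_x)(1+x).
\end{align}
We share the large items at rate $\frac13$ and pair the rest.
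Advisor $i$ gets the small items of size $x$ at rate $\rho^i_x$, and the remaining items of size $x$ cover bins by themselves.

For $C \in \mathcal{C}_1$ with $y^i_C>0$, let $p^i_C$ be the minimum of $\frac13$ and the numbers $\rho^i_x/\varphi^i_x$ for small $x \in C$.
Advisor $i$ runs the algorithm of Lemma~\ref{lem:plan} with $z_C=p^i_Cy^i_C$ for these configurations, and $z_C=0$ for the others.
This $z$ respects the advisor's rates, and Lemma~\ref{lem:share} applies.

\textbf{Analysis:}
Fix $i$ and omit it from the notation.
By Equations~\eqref{eq:plan} and~\eqref{eq:two}, the profit is at least $F-O(1)$, where
\begin{align*}
F = \frac{B}{3}+\sum_{x \text{ small}} \tfrac23(1-\psi_x)\,x\,n_x+\sum_{C \colon z_C>0} z_C \min_{x \in C}\frac{n_x}{f_x}.
\end{align*}
Since $\psi_x \leqslant \frac12$, we have $F \geqslant \frac13(B+V)$, which gives the second bound.

Let $Y_j=\sum_{C \in \mathcal{C}_j} y_C$.
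As $\frac13-p_C \leqslant \sum_{x \in C \text{ small}} C_x(\frac13-\rho_x/\varphi_x)$,
\begin{align*}
\sum_C z_C \geqslant \frac{Y_1}{3}-\sum_{x \text{ small}} f_x\Big(\frac{\varphi_x}{3}-\rho_x\Big) = \frac{Y_1}{3}-\sum_{x \text{ small}} \tfrac23(\varphi_x-\psi_x)\,x f_x.
\end{align*}
The configurations in $\mathcal{C}_0$ use at most $(1-\varphi_x)f_x$ of size $x$, and so
\begin{align*}
\frac{F(nf)}{n} \geqslant \frac{Y_1+2Y_2}{3}+\frac{Y_1}{3}+\frac23\sum_{x \text{ small}} (1-\varphi_x)\,x f_x \geqslant \frac23(Y_1+Y_2+Y_0) = \frac23\LP(f).
\end{align*}
The slopes of $F$ are at most $1$, by Lemma~\ref{lem:plan} and Equation~\eqref{eq:two}.
Observation~\ref{obs:error} completes the proof.
\end{proof}

\begin{corollary}\label{cor:region}
Let $\kappa_1,\kappa_2 \geqslant 0$.
Competitive ratio $\kappa_i$ when $f^i$ is correct, for both $i=1,2$, can be guaranteed for all finite $S$ and all pairs of predictions if and only if $2\kappa_1+\kappa_2 \leqslant 2$ and $\kappa_1+2\kappa_2 \leqslant 2$.
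\end{corollary}
\begin{proof}
Necessity is Equation~\eqref{eq:budget_impossible} with $J=\{1\}$ and $q \to \infty$.
The maximal corners of the region are $(1,0)$, $(\frac23,\frac23)$, and $(0,1)$.
They are achieved by $\FOL{f^1}$, Theorem~\ref{thm:two}, and $\FOL{f^2}$.
Dividing the input among these algorithms gives every convex combination, since their profit bounds are homogeneous and Lipschitz in $(n_x)$.
\end{proof}

Thus, for $\alpha \leqslant \frac13$, the trade-off $(1-\alpha,2\alpha)$ from the impossibility result of~\cite{BK24} is attained against any single alternative that is known in advance.

\section{Mixture Setting}

In this section, the algorithm knows a set, $Q$, that contains $f^\sigma$.
The main example is the convex hull of $m$ predictions.

\subsection{A Bound in Terms of the Dimension}

\begin{theorem}\label{thm:dimension}
Let $S$ be finite, and let $Q$ span a linear space of dimension $d$.
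There is a deterministic algorithm with competitive ratio at least $\frac12+\frac{1}{6144d}$ on the instances with $f^\sigma \in Q$.
No ratio above $\frac12+\frac{1}{4d-2}$ can be guaranteed for all $S$ and all convex hulls of $d$ predictions, even with randomization.
\end{theorem}
\begin{proof}
The second statement follows from Theorem~\ref{thm:impossible}.
For the first, call $1-x$ the \emph{gap} of a large size $x$.
Each vector in $Q$ that includes large items induces a probability distribution, $\mu$, on the gaps.
From the closure of the set of these distributions, choose a basis of their span whose determinant has the largest absolute value (a barycentric spanner~\cite{AK08}).
By Cramer's rule, every $\mu$ has coefficients in $[-1,1]$ in this basis.
Hence, $\mu \leqslant \nu$, where $\nu$ is the sum of the basis and has total mass $d' \leqslant d$.

For each $l \in [8d']$, call the smallest $g$ with $\nu([0,g]) \geqslant \frac l8$ a \emph{threshold}.
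For any $\mu$, the smallest threshold $g$ with $\mu([0,g]) \geqslant \frac34$ also has $\mu([0,g)) \leqslant \frac78$.

Set $\rho=\frac{1}{64d}$ and $\lambda=\frac{\rho}{24}$.
We share the large items at rate $\lambda$ and pair the rest.
Each threshold $g$ has an advisor, which gets small items at rate $\rho$.
It fills bins $1,2,\ldots$ with them, moving on when their total size in the bin reaches $g$.
It puts the $j$th shared item with gap at most $g$ in bin $j$, and other shared items alone.
The remaining small items are given to $\DNF$, which covers at least $\frac78\cdot\frac23V-O(1)=\frac{7}{12}V-O(1)$ bins.

Take an optimal solution whose covered bins are configurations, and let $L$ of them contain large items, so that $\OPT(\sigma) \leqslant L+V$.
It suffices to show that the large items give us $(\frac12+\frac\lambda4)L-O(1)$ bins.
Let $g$ be the threshold chosen above for the distribution of $\sigma$.
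At least $\frac B8$ large items have gap at least $g$.

If at least $\frac{B}{16}$ of these are the only large item of a covered optimal bin, then $\sum_{a \text{ small}} \min\{a,g\} \geqslant \frac{gB}{16}$.
For $g>0$, the advisor spends less than $2g$ of this sum per bin, so it prepares at least $\frac{\rho B}{32}-O(1)=\frac34\lambda B-O(1)$ bins.
For $g=0$, no preparation is needed.
The advisor also sees at least $\frac34\lambda B-O(1)$ shared items with gap at most $g$.
Together with the pairs, we cover $(\frac12+\frac\lambda4)B-O(1)$ bins.
Otherwise, $L \leqslant \frac{31}{32}B$, and the $\frac{1-\lambda}{2}B-O(1)$ pairs suffice.
\end{proof}

\subsection{Recognizing Optimal Cases Is Undecidable}

\begin{theorem}\label{thm:undec}
There are constants $k$ and $m$ for which the following problem is undecidable.
Given $m$ rational frequency vectors over $F_k$, decide whether some online algorithm has competitive ratio $1$ on the instances whose frequency vector lies in their convex hull.
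This holds for deterministic and for randomized online algorithms.
\end{theorem}

In the reduction, the order of the items spells out a computation.
Starting the computation puts the online algorithm in debt, and it can repay the debt only when the computation is faulty or is abandoned.
Encoding counters by negative powers of two, and letting one player punish the other's errors, are familiar from timed games~\cite{BJM15}.
Encoding linear equations in the digits of item sizes is standard in hardness proofs~\cite{GJ79}.

\paragraph{The Moves}

There is a two-counter machine for which it is undecidable, given $u$, whether it halts from the counter values $(u,0)$~\cite{M67}.
We view it as a directed graph.
Each node skips, increments a counter, decrements a counter (and blocks if it is zero), or tests a counter (and blocks unless it is zero).
A branch is a node with two successors, of which one blocks.
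By adding skip nodes, we may assume that there are no loops and that two edges share at most one node.
We also assume that the start node and the halting node are distinct skip nodes, without incoming and outgoing edges, respectively.
We add an \emph{entry} edge into the start node and an \emph{exit} edge out of the halting node, each with only one end.

A \emph{code} of $(u_1,u_2)$ is an integer vector $2^t(1,2^{-u_1},2^{-u_2})$ with $t \geqslant 1$.
The initial code is $\gamma_0=(2^{u+1},2,2^{u+1})$.
For a node $j$, let $M_j$ be the diagonal matrix with diagonal entries $2$, except that an incremented counter has entry $1$ and a decremented counter has entry $4$.
Let $G_j$ be the set of vectors in $\{2\}\times\{0,1,2\}^2$ in which a tested counter has entry $2$ and a decremented counter has entry at most $1$.
A code that is not blocked at $j$ is a sum of vectors from $G_j$, and $M_j$ maps it to a code of the new values.

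The \emph{state}, $X$, is an integer vector with three coordinates for each node, called its \emph{bank}.
Initially, $X=0$.
A \emph{move}, $\tau$, adds a vector $a_\tau$ to $X$.
\begin{itemize}
\item The move of the entry edge adds $\gamma_0$ to the start bank.
\item Every other edge has one move for each $v \in G_j$, where $j$ is the node that the edge leaves. It subtracts $v$ from bank $j$, and adds $M_jv$ to the bank that the edge enters, if any.
\item For each coordinate, a \emph{clean-up} move subtracts $1$ from it.
\end{itemize}
Let $\Lambda=\max_\tau \abs{a_\tau}$, and let $X^+$ and $X^-$ be the positive and negative parts of $X$.
To record faults, we maintain an integer vector $\pi$ with $0 \leqslant \pi \leqslant X^+$, and we set $Y=X^+-\pi$.
At a move of an edge, if $Y$ has a non-zero coordinate outside the banks of that edge, we increase $\pi$ by $1$ in one such coordinate.
After every move, we replace $\pi$ by $\min\{\pi,X^+\}$.
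A move is \emph{irregular} if it is a clean-up, or if it increases a coordinate of $\pi$ or $X^-$.
The following lemma is proved in Appendix~\ref{sec:missing}.

\begin{lemma}\label{lem:faults}
There is an integer $C$, independent of $u$, such that the following holds for $H=C\Lambda^2$ if the machine does not halt.
Any interval of moves that leads from $X$ to $X'$ and has $I$ irregular moves contains at most $H(\abs{X}+\abs{X'}+I)$ entry moves.
\end{lemma}

\paragraph{The Items}

We use an \emph{account} $\cash$, and accounts $P_l^+$ and $P_l^-$ for each coordinate $l$.
We identify accounts with unit vectors.
A \emph{switch} offers a choice between two \emph{effects} on the accounts, a row effect and a column effect.
Each move $\tau$ has a \emph{bundle} of switches.
It contains $H(\Lambda+1)$ copies of each of the following switches, all with row effect $0$.
\begin{center}
\begin{tabular}{lll}
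Switch & Column effect & Present if \\ \hline
buy & $P_l^+ + \cash$ & $\tau$ belongs to an edge, and $l$ is outside its banks \\
buy & $P_l^- + \cash$ & $\tau$ belongs to an edge, and $l$ is in the bank it leaves \\
sell & $-P_l^+$ & coordinate $l$ of $a_\tau$ is negative \\
sell & $-P_l^-$ & coordinate $l$ of $a_\tau$ is positive \\
earn & $\cash$ & $\tau$ is a clean-up \\
discard & $-\cash$ & always
\end{tabular}
\end{center}
The entry bundle has one more switch, both of whose effects are $-\cash$.
Switches of different moves count as different \emph{types}.
The set of types does not depend on $u$.

We represent an effect by six \emph{labels} that sum to zero: each term $\pm A$ gives the labels $\pm A,\pm A,\mp2A$, and any remaining labels are $0$.
A switch consists of $36$ items in a $6\times6$ grid.
Its rows carry the labels $R_1,\ldots,R_6$ of the row effect, and its columns carry the labels $C_1,\ldots,C_6$ of the column effect.
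Rows and columns are called \emph{lines}.
The item in cell $(i,j)$ gets the integer vector
\begin{align*}
\big(R_i+C_j,\ (6e_i-\mathbf{1})\otimes(6e_j-\mathbf{1})\big),
\end{align*}
where the second part lies in $36$ coordinates that are private to the type of the switch.
Let $\Phi(v)=\sum_l v_lD^l$, where $D$ is an integer exceeding $24$ times the absolute value of every entry of these vectors.
Let $k_0$ be an integer with $k_0>25\abs{\Phi(v)}$ for all item vectors $v$, and set $k=12k_0$.
The item with vector $v$ has size $(k_0+\Phi(v))/k$.
These sizes are distinct and independent of $u$.

\begin{lemma}\label{lem:exact}
A bin of such items has level exactly $1$ if and only if it consists of two lines with opposite labels.
\end{lemma}
\begin{proof}
By the choice of $k_0$ and $D$, the level is $1$ exactly when there are $12$ items and their vectors sum to zero.
The private coordinates of a type sum to zero exactly when the multiplicities of its cells have the form $\alpha_i+\beta_j$.
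Normalizing $\min_i \alpha_i=0$ makes all $\alpha_i$ and $\beta_j$ non-negative integers.
Thus, the bin consists of whole lines, of which there are two.
The vectors of a line sum to six times its label.
\end{proof}

Suppose that each switch in a collection is cut into its rows or into its columns, and call the sum of the chosen effects the \emph{balance}.
If account $A$ has balance $z$, there are $2z$ more lines labeled $A$ than $-A$, and $z$ more labeled $-2A$ than $2A$.
Hence, if the balance is zero, all lines can be paired into bins of level $1$.

Let $Q$ be the set of frequency vectors of collections with $x_\tau$ bundles of each move $\tau$, where $x \geqslant 0$ is real and non-zero and $\sum_\tau x_\tau a_\tau=0$.
The predictions are the vertices of $Q$.
They are rational and computable from $u$.
They correspond to extreme rays of this cone, which have distinct supports, so their number is at most a constant $m$.
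We repeat a prediction if there are fewer.

\paragraph{Analysis of the Reduction}

\begin{lemma}\label{lem:yes}
If the machine does not halt, a deterministic algorithm covers $\OPT(\sigma)-O(1)$ bins whenever $f^\sigma \in Q$.
\end{lemma}
\begin{proof}
When an item finds no placeholder, the algorithm simulates the move that the item belongs to.
It creates placeholders for a whole bundle and cuts each switch into rows or columns.
Each line joins an unpaired line with the opposite label, if there is one, and starts a new bin otherwise.
All switches are cut into rows, except the following.
\begin{enumerate}[label={(\roman*)}]
\item At an irregular move, the algorithm gains $H$ in $\cash$. It uses $H$ earn switches at a clean-up. Otherwise, it uses $H$ buy switches for one account $P_l^+$ or $P_l^-$ such that $\pi_l$ or $X_l^-$, respectively, has grown.
\item It sells just enough to keep the balance of $P_l^+$ at most $H\pi_l$, and that of $P_l^-$ at most $HX_l^-$.
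\item It discards just enough to keep the balance of $\cash$ at most $H\abs{X}$.
\end{enumerate}
The bundle contains all switches that these rules need.
Consider the last time at which $\cash$ had balance exactly $H\abs{X}$, possibly the start, and let $X'$ be the current state.
Nothing has been discarded since then.
By Lemma~\ref{lem:faults}, the current balance of $\cash$ is at least $-H\abs{X'}$.
Thus, all balances are $O(\abs{X'})$.

At the end, move $\tau$ has been simulated $\lceil x_\tau \rceil$ times, where $\sum_\tau x_\tau a_\tau=0$.
Hence, the final state, the number of unpaired lines, and the number of unfilled placeholders are all $O(1)$.
All other bins have level exactly $1$.
\end{proof}

\begin{lemma}\label{lem:no}
If the machine halts, there is a $\delta>0$ such that no randomized algorithm has competitive ratio above $1-\delta$ on the instances with $f^\sigma \in Q$.
\end{lemma}
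\begin{proof}
Let the computation visit the nodes $j_1,\ldots,j_T$.
Phase $0$ presents $N$ entry bundles.
Phase $i \in [T]$ presents bundles that exactly empty bank $j_i$, using the edge to $j_{i+1}$, or the exit edge if $i=T$.
Let $\sigma_i$ consist of phases $0,\ldots,i$, followed by the clean-up bundles that return the state to $0$.
These only concern bank $j_{i+1}$, and $\sigma_T$ has none.

Each $\sigma_i$ has its frequency vector in $Q$ and can be partitioned into bins of level $1$.
For $i<T$, cut $N$ earn switches into columns.
For $i=T$, cut into columns $N$ buy switches of phase $0$ and $N$ sell switches of phase $T$, for the account $P_l^+$ of the first coordinate of the halting bank.
All other switches are cut into rows.

Fix a deterministic algorithm, and let $\ell=\sum_i (\OPT(\sigma_i)-\ALG(\sigma_i))$.
We show that $N=O(\ell)$.
Since $\OPT(\sigma_i)=O(N)$, averaging over the random choices then proves the lemma.

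Levels are multiples of $\frac1k$, so on each $\sigma_i$, only $O(\ell)$ items end in bins whose level is not $1$.
At any time, let the \emph{use} of a switch type be the number of disjoint copies of its first column that lie within single bins.
The use never decreases, and it changes only when items of that type arrive.
We define the current balance as if this many switches of the type were cut into columns, and the others into rows.

At the end of $\sigma_i$, consider a type with $t$ copies.
By Lemma~\ref{lem:exact}, the bins of level $1$ consist of lines.
If they contain row $i'$ of this type $\alpha_{i'}$ times and column $j'$ of it $\beta_{j'}$ times, then $\alpha_{i'}+\beta_{j'}=t-O(\ell)$ for all $i',j'$.
Two lines contain a whole column only if one of them is that column.
Hence, up to $O(\ell)$, every $\beta_{j'}$ equals the use, and every $\alpha_{i'}$ equals $t$ minus the use.
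Since the labels $A$ and $-A$ occur equally often in these bins, every final balance is $O(\ell)$ in absolute value.

Clean-up bundles contain no buy switches.
Hence, by considering $\sigma_i$, every account $P_l^\pm$ has balance at least $-O(\ell)$ after phase $i$.
Now take an account that can be bought in phase $i$.
It cannot be sold in that phase, or in the clean-up of $\sigma_i$.
Its balance is therefore at most $O(\ell)$ after the phase, and the use of its buy switches grows by only $O(\ell)$ during the phase.
Summing over the phases, the final balance of $\cash$ on $\sigma_T$ is at most $-N+O(\ell)$.
Thus, $N=O(\ell)$.
\end{proof}

Lemmas~\ref{lem:yes} and~\ref{lem:no} prove Theorem~\ref{thm:undec}.

\section{Concluding Remarks}

We determined the worst-case value of $m$ frequency predictions for discrete bin covering, and showed that, for $m \geqslant 3$, the same guarantee holds against any $m$ online algorithms.
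For mixtures, the dimension determines the worst-case advantage over $\frac12$ up to a constant factor, while it is undecidable whether given predictions permit ratio $1$.

Some questions remain open.
For two arbitrary online algorithms, our results only place the optimal fraction between $\frac35$ and $\frac23$.
We have not determined the best consistency when the required robustness exceeds $r_m$.
Finally, Theorem~\ref{thm:combine} uses that items of equal size are interchangeable, and it would be interesting to know whether it holds for arbitrary real sizes.

\begin{thebibliography}{99}

\bibitem{AGKP22} K.~Anand, R.~Ge, A.~Kumar, and D.~Panigrahi. Online algorithms with multiple predictions. In \emph{ICML}, 2022.

\bibitem{AKS22} S.~Angelopoulos, S.~Kamali, and K.~Shadkami. Online bin packing with predictions. In \emph{IJCAI}, 2022.

\bibitem{AJKL84} S.~F. Assmann, D.~S. Johnson, D.~J. Kleitman, and J.~Y.-T. Leung. On a dual version of the one-dimensional bin packing problem. \emph{Journal of Algorithms}, 5(4):502--525, 1984.

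\bibitem{AK08} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1), 2008.

\bibitem{ABM93} Y.~Azar, A.~Z. Broder, and M.~S. Manasse. On-line choice of on-line algorithms. In \emph{SODA}, 1993.

\bibitem{BK24} M.~Berg and S.~Kamali. Online bin covering with frequency predictions. arXiv:2401.14881, 2024.

\bibitem{BJM15} P.~Bouyer, S.~Jaziri, and N.~Markey. On the value problem in weighted timed games. In \emph{CONCUR}, 2015.

\bibitem{BFKL21} J.~Boyar, L.~M. Favrholdt, S.~Kamali, and K.~S. Larsen. Online bin covering with advice. \emph{Algorithmica}, 83(3):795--821, 2021.

\bibitem{BNV23} A.~Brodnik, B.~J. Nilsson, and G.~Vujovic. Online bin covering with exact parameter advice. arXiv:2309.13647, 2023.

\bibitem{CYZ13} L.~Chen, D.~Ye, and G.~Zhang. Approximating the optimal competitive ratio for an ancient online scheduling problem. arXiv:1302.3946, 2013.

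\bibitem{CT88} J.~Csirik and V.~Totik. Online algorithms for a dual version of bin packing. \emph{Discrete Applied Mathematics}, 21(2):163--167, 1988.

\bibitem{DILMV22} M.~Dinitz, S.~Im, T.~Lavastida, B.~Moseley, and S.~Vassilvitskii. Algorithms with prediction portfolios. In \emph{NeurIPS}, 2022.

\bibitem{E01} L.~Epstein. Online variable sized covering. \emph{Information and Computation}, 171(2), 2001.

\bibitem{FKLMSY91} A.~Fiat, R.~M. Karp, M.~Luby, L.~A. McGeoch, D.~D. Sleator, and N.~E. Young. Competitive paging algorithms. \emph{Journal of Algorithms}, 12(4), 1991.

\bibitem{GJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{GP19} S.~Gollapudi and D.~Panigrahi. Online algorithms for rent-or-buy with expert advice. In \emph{ICML}, 2019.

\bibitem{GJZ23} N.~Golrezaei, P.~Jaillet, and Z.~Zhou. Online resource allocation with convex-set machine-learned advice. Preprint, 2023.

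\bibitem{GMMW12} E.~G\"unther, O.~Maurer, N.~Megow, and A.~Wiese. A new approach to online scheduling: Approximating the optimal competitive ratio. arXiv:1204.0897, 2012.

\bibitem{LV21} T.~Lykouris and S.~Vassilvitskii. Competitive caching with machine learned advice. \emph{Journal of the ACM}, 68(4), 2021.

\bibitem{M67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{PSK18} M.~Purohit, Z.~Svitkina, and R.~Kumar. Improving online algorithms via ML predictions. In \emph{NeurIPS}, 2018.

\end{thebibliography}

\appendix
\section*{Appendix}
\section{Missing Proofs}\label{sec:missing}

\begin{proof}[Proof of Lemma~\ref{lem:faults}]
In this proof, hidden constants depend only on the fixed machine.

\textbf{A potential function:}
Let $\Gamma_j$ be the set of codes that arrive at node $j$.
That is, the start node has only $\gamma_0$, and if $\gamma \in \Gamma_j$ is not blocked at $j$, then $M_j\gamma \in \Gamma_{j'}$ for every successor $j'$.
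By assumption, no code arrives at the halting node.
For a code $\gamma$ and a vector $v \geqslant 0$, set
\begin{align*}
\operatorname{val}_\gamma(v) = 2\min_i \frac{v_i}{\gamma_i}-\max_i \frac{v_i}{\gamma_i}.
\end{align*}
Let $\Psi_j=\operatorname{val}_{\gamma_0}$ for the start node, and let $\Psi_j$ be the supremum of $0$ and all $\operatorname{val}_\gamma$ with $\gamma \in \Gamma_j$ for the other nodes.
Codes have entries at least $1$, so each $\Psi_j$ is $3$-Lipschitz, and $\Psi_j(0)=0$.
Let $\Psi(Y)$ be the sum of these functions over the banks of $Y$.

For every edge $(j,j')$ and every sum, $W$, of vectors from $G_j$, we claim that
\begin{align}\label{eq:potential}
\Psi_j(W) \leqslant \Psi_{j'}(M_jW).
\end{align}
Since $\Psi_{j'} \geqslant 0$, it suffices to consider $\gamma \in \Gamma_j$ with $\operatorname{val}_\gamma(W)>0$.
The three numbers $W_i/\gamma_i$ are then positive and differ by factors smaller than $2$.
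If $j$ tests a counter, its entry in $W$ equals the first entry.
Its entry in $\gamma$ then exceeds half of the first entry, so the counter is zero.
If $j$ decrements a counter, its entry in $W$ is at most half of the first entry.
Its entry in $\gamma$ is then smaller than the first entry, so the counter is positive.
Thus, $\gamma$ is not blocked, and $M_j\gamma \in \Gamma_{j'}$.
As $M_j$ is diagonal, $\operatorname{val}_{M_j\gamma}(M_jW)=\operatorname{val}_\gamma(W)$, which proves the claim.

\textbf{Quiet moves:}
Set $Z=\abs{X}+\abs{X'}+I$.
Call a move \emph{quiet} if it is not a clean-up and changes neither $\pi$ nor $X^-$.
These two vectors start with total norm at most $\abs{X}$, and their coordinates grow by $O(\Lambda I)$ in total.
Hence, only $O(\Lambda Z)$ moves are not quiet, and together they change $Y$ by $O(\Lambda^2Z)$.
A quiet move adds $a_\tau$ to $Y$, and both before and after it, $Y$ vanishes outside the banks of its edge.

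Divide the subsequence of quiet moves into maximal \emph{blocks} of moves of the same edge.
For a block, let $\varepsilon$ be the total norm of the changes of $Y$ made by non-quiet moves between the previous block and the next block.
For the first block, we count from the start of the interval and add $\abs{X}$.
For the last, we count to the end and add $\abs{X'}$.
The sum of $\varepsilon$ over all blocks is $O(\Lambda^2Z)$.

\textbf{One block:}
Let $U$ and $U'$ be the values of $Y$ at the start and the end of a block with $t$ entry moves.
We show that
\begin{align}\label{eq:block}
\Psi(U') \geqslant \Psi(U)+t-O(\varepsilon).
\end{align}
For the entry edge, this holds because $\operatorname{val}_{\gamma_0}(v+t\gamma_0)=\operatorname{val}_{\gamma_0}(v)+t$.
For the exit edge, $\Psi(U)=\Psi(U')=0$.

For an edge $(j,j')$, let $W$ be the total that the quiet moves subtract from bank $j$.
Up to $O(\varepsilon)$, we have $U'_j=U_j-W$ and $U'_{j'}=U_{j'}+M_jW$, where subscripts denote banks.
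If $U_j$ or $U'_{j'}$ has norm at most $\varepsilon$, then $\abs{W}=O(\varepsilon)$, because $Y \geqslant 0$.
In this case, Equation~\eqref{eq:block} follows from the Lipschitz property.

Otherwise, recall that the edges of the neighboring blocks each miss $j$ or $j'$.
Hence, one of $U_j,U_{j'}$ and one of $U'_j,U'_{j'}$ have norm at most $\varepsilon$, and by the definition of $\varepsilon$, this also holds for the first and the last block.
These must be $U_{j'}$ and $U'_j$.
Up to $O(\varepsilon)$, the vector $U$ is then $W$ in bank $j$, and $U'$ is $M_jW$ in bank $j'$.
Equation~\eqref{eq:potential} now gives Equation~\eqref{eq:block}.

\textbf{Summing up:}
At both ends of the interval, $\abs{\Psi(Y)}=O(Z)$, and outside the blocks, $\Psi(Y)$ changes by $O(\Lambda^2Z)$ in total.
Summing Equation~\eqref{eq:block} shows that there are $O(\Lambda^2Z)$ quiet entry moves.
The other entry moves number $O(\Lambda Z)$.
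\end{proof}

\end{document}
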